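# Differential network inference for dense non-Gaussian Markov networks by localization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct methods estimate a sparse change between two Gaussian networks even when each network is dense. We show that this remains possible without the Gaussian assumption. We consider two pairwise Markov networks on $\mathbb R^p$ with unknown node and edge potentials. They are assumed to be smooth and strongly log-concave, with bounded means and with third derivatives that are summable at each node. Both graphs may be complete. If the density ratio depends on at most $k$ unknown coordinates, all changes of the interactions can be estimated to accuracy $\varepsilon$, uniformly on a fixed square, from $C(\varepsilon)\,k\log p$ observations. No incoherence condition and no bound on the density ratio is needed. The factor $C(\varepsilon)$ is polynomial in $1/\varepsilon$ for bilinear interactions and at most $\varepsilon^{-C/\varepsilon}$ in general. For fixed small $\varepsilon$ and $3\le k\le p^{1/3}$, the order $k\log p$ is optimal. If the pairwise assumption is dropped, exponentially many observations in $k$ are necessary. The main tool is a dimension-free locality inequality for the inverse covariance matrices of log-concave distributions.

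**MSC 2020 subject classifications:** 62H22, 62G05, 62C20.

**Keywords and phrases:** Differential network, non-Gaussian graphical model, D-trace loss, log-concavity, Helffer–Sjöstrand representation, minimax sample size.

## 1. Introduction

Many biological studies ask how the interactions among $p$ genes differ between two states $X$ and $Y$. Under a Gaussian model the answer is the differential network $\Sigma_Y^{-1}-\Sigma_X^{-1}$. Each network may be far too dense to estimate, while the change involves only a few genes. The aim of direct estimation is a sample size governed by the change alone.

There are several direct methods for Gaussian data. Danaher, Wang and Witten [5] penalized the joint likelihood. Zhao, Cai and Li [26] used constrained $\ell_1$ minimization. Yuan et al. [23] and Jiang, Wang and Leng [10] used the D-trace loss, for which Zhao, Ma and Kolar [25] obtained minimax rates under further conditions. Wu et al. [20] fused two D-trace losses through cross variables, and left the non-Gaussian case as an open direction. All of these methods target a difference of inverse covariance matrices. For non-Gaussian data this difference generally does not describe the change in conditional dependence, and it need not be sparse.

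Non-Gaussian networks can be estimated one at a time, by score matching [12, 22] or by semiparametric pseudo-likelihood [21]. This requires each network to be sparse. Time score matching [19] avoids that requirement, but it uses data from a continuum of intermediate states.

The closest earlier work estimates the density ratio. Liu et al. [13] proved support recovery for $s$ changed edges with sample sizes of order at least $s^2\log p$. Fazayeli and Banerjee [6] obtained $s\log p$ for Ising models, and Kim, Liu and Kolar [11] developed inference. These results allow dense networks, but they use a parametric model for the ratio and require the ratio to be well behaved. For example, the assumptions in [13] force its variance to be $O(s)$. When $s$ disjoint edges of a product distribution change by a fixed amount, that variance is exponential in $s$, and the two samples do not overlap. For Ising models, Gangrade, Nazer and Saligrama [7] showed that detecting sparse changes can be as hard as learning the whole model.

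Here we show that overlap is unnecessary for smooth, strongly log-concave pairwise networks with bounded means and summable third derivatives. If $k$ nodes take part in the change, then $O(k\log p)$ observations estimate the differential network to any fixed accuracy (Theorem 2). The node and edge potentials are unknown functions. For $3\le k\le p^{1/3}$ and small fixed accuracy, the order $k\log p$ is necessary even for Gaussian data (Theorem 3). In this range, therefore, the nonparametric problem has the same sample complexity in $k$ and $p$ as the Gaussian one. A single higher-order interaction raises the sample complexity to $e^{\Omega(k)}$ (Theorem 4). Hence no guarantee that ignores the pairwise structure of the two networks can give our result.

The proof has two ideas. First, we keep only those observations in which a few coordinates fall in a narrow window. These coordinates become nearly Gaussian, and an entry of the inverse covariance matrix then reveals their interaction. Second, a change at $k$ nodes alters the inverse covariance matrix by an operator that nearly annihilates all vectors spread over many more than $k$ coordinates (Theorem 1). This lets us cancel the dense part of the networks without estimating it.

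For Theorem 1 we invert the covariance representation of Helffer and Sjöstrand [9] by a series, in the spirit of Bourgain's expansion of averaged Green's functions [2]. We then balance decay in $L^2$ against growth in $L^4$, as in Meyers' estimate [15]. A different locality property, for the free energy of strongly convex spin systems, appears in Montanari and Ren [16].

Section 2 presents the model and the estimator. Section 3 proves the locality inequality and states the upper and lower bounds. Section 4 discusses limitations, and the remaining proofs are in the Appendix.

## 2. Methods

For a vector, $|v|$ is the Euclidean norm and $|v|_q$ is the $\ell_q$ norm. For a matrix, $\|G\|$ is the spectral norm and $\|G\|_4=\{\operatorname{tr}(GG^{\rm T})^2\}^{1/4}$. The letters $C,c$ denote positive constants that depend only on the parameter $K$ below and may change from line to line.

### 2.1. The nonparametric differential network

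Fix $K\ge2$. Let $\mathcal M(K)$ be the class of distributions on $\mathbb R^p$ with density proportional to $e^{-V}$, where $V\in C^3$ and $H=\nabla^2V$ satisfy

$$K^{-1}I\preceq H(x)\preceq KI\quad\text{for all }x,\tag{1}$$

$$\max_l\sum_{m,r}\Lambda_{lmr}\le K,\qquad \Lambda_{lmr}:=\sup_x|\partial_l\partial_m\partial_rV(x)|.\tag{2}$$

For a Gaussian distribution, (1) is the usual eigenvalue condition and (2) holds trivially. The distribution is *pairwise* if

$$V(x)=\sum_l\psi_l(x_l)+\sum_{l<m}\phi_{lm}(x_l,x_m).$$

We observe two independent samples of size $n$ from $P_X$ and $P_Y$. Let $\mathcal P(K,k)$ be the class of pairs satisfying the following conditions.

- **(C1)** Both distributions belong to $\mathcal M(K)$, and their means lie in $[-K,K]^p$.
- **(C2)** Both distributions are pairwise.
- **(C3)** $U=V_Y-V_X$ depends only on $x_A$, for an unknown set $A$ with $|A|\le k$.

The *differential network* is the family of functions

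$$\Delta_{ij}(x_i,x_j)=\partial_i\partial_jU(x),\qquad i\ne j.$$

The function $\Delta_{ij}$ vanishes identically exactly when the two edge potentials agree up to functions of one variable. In the Gaussian case it is the $(i,j)$ entry of $\Sigma_Y^{-1}-\Sigma_X^{-1}$.

We call $\{l,m\}$ a *nonlinear edge* if $\partial_l\partial_mV_X$ or $\partial_l\partial_mV_Y$ is not constant. If there are no such edges, then $V=\sum_l\psi_l(x_l)+\frac12x^{\rm T}Jx$. This is the continuous version of the semiparametric model in [21]. Condition (2) then only bounds each $|\psi_l'''|$. The matrix $J$ is restricted only by (1), so its rows may have $\ell_1$ norm of order $\sqrt p$.

### 2.2. Estimation algorithm

The estimator is built from two operations.

**Localization.** Fix a set $T$ of nodes, a centre $t\in\mathbb R^T$ and a width $h\in(0,1]$. Keep each observation $x$ independently with probability

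$$w(x)=\exp\{-|x_T-t|^2/(2h^2)\},$$

and record $z$, where $z_T=(x_T-t)/h$ and $z_{T^c}=x_{T^c}$. The retained observations are i.i.d. with potential

$$\tilde V(z)=V(t+hz_T,\,z_{T^c})+|z_T|^2/2.\tag{3}$$

**Sandwich estimate.** Let $\hat\Sigma,\hat\Sigma'$ be two sample covariance matrices, and let $L\ge2$ and $\delta>0$. We run coordinate descent on one column of the D-trace loss [14, 24],

$$q(a)=\tfrac12a^{\rm T}\hat\Sigma a-a_i.$$

Start from $a=0$. While the gradient $g=\hat\Sigma a-e_i$ has a coordinate with $|g_l|>\delta$, replace $a_l$ by $a_l-g_l/(2L)$. Make at most $M=\lceil4L^2/\delta^2\rceil+1$ updates. Compute $b$ in the same way from $\hat\Sigma'$ and $e_j$, and return

$$\hat E_{ij}=a^{\rm T}(\hat\Sigma-\hat\Sigma')\,b.\tag{4}$$

In a dense model, $a$ and $b$ are inconsistent for the columns of the two precision matrices. We will show that (4) nevertheless estimates the $(i,j)$ entry of their difference.

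The set $T$ should contain $i$, $j$ and their strongly nonlinear neighbours. These are unknown, so we choose a set whose estimate is stable under enlargement. Comparisons of this kind are used in [4, 8].

**Algorithm 1** (Localized sandwich estimator). The parameters are $d_0,h,\delta$ and a mesh $\varepsilon_0$. For each $i<j$ and each point $(t_i,t_j)$ of an $\varepsilon_0$-grid of $[-K,K]^2$, do the following.

1. For every $T\supseteq\{i,j\}$ with $|T|\le4d_0+2$, put $t_l=0$ for $l\in T\setminus\{i,j\}$ and localize both samples. Compute (4) with $L=K+1$, taking $\hat\Sigma$ from $X$ and $\hat\Sigma'$ from $Y$. Set $D(T)=h^{-2}\hat E_{ij}$, or $D(T)=0$ if a retained sample is empty.
2. Let $\mathcal T=\{T\supseteq\{i,j\}:|T|\le2d_0+2\}$. Choose $\hat T\in\mathcal T$ minimizing
$$\operatorname{osc}(T)=\max_{T'\in\mathcal T}|D(T\cup T')-D(T)|.$$
3. Output $\hat\Delta_{ij}(t_i,t_j)=D(\hat T)$.

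At other points of the square, use the value at a nearest grid point.

### 2.3. Implementation details

Let $\varepsilon$ be the target accuracy. Let $d$ bound the number of nonlinear edges at any node; the choice $d=p-1$ is always valid. We take

$$\varepsilon_0=\varepsilon/C_0,\qquad d_0=\min\{d,\lfloor2K^2/\varepsilon_0\rfloor\},\qquad h=\varepsilon_0^2,$$

$$\omega_0=(c_0h)^{4d_0+2},\qquad\kappa=C_1k/\omega_0,\qquad\eta=\varepsilon_0^{10/\gamma},\qquad\delta=\eta/\sqrt\kappa.\tag{5}$$

Here $\gamma$ is the exponent of Theorem 1 for $\mathcal M(K+1)$. The constants $c_0,C_0,C_1$ depend only on $K$ and are fixed in the Appendix.

The algorithm computes $O(\varepsilon^{-2}p^{4d_0+2})$ sandwich estimates, each in $O(np^2+Mp)$ operations. It therefore runs in polynomial time if either $d$ or $\varepsilon$ is fixed. When $d=0$, Step 2 involves no search.

## 3. Theoretical results

Let $P\in\mathcal M(K)$ have mean $\mu$ and covariance $\Sigma$, and write $\Theta=\Sigma^{-1}$. We use three standard facts [1, 3].

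**(F1)** For smooth $f$ we have the Poincaré inequality $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$. Also $\mathbb Ee^{v\cdot(x-\mu)}\le e^{K|v|^2/2}$.

**(F2)** Integration by parts gives $\mathbb E\nabla V=0$, $\operatorname{Cov}(\nabla V,x)=I$ and $\operatorname{Cov}(\nabla V)=\mathbb EH$. Hence $\rho=\nabla V-\Theta(x-\mu)$ is the residual of $\nabla V$ after projection on affine functions, and

$$\operatorname{Cov}(\rho)=\mathbb EH-\Theta.\tag{6}$$

With (F1), this gives $K^{-1}I\preceq\Sigma\preceq KI$.

**(F3)** If $e^{-W}$ is the marginal density of $x_S$, then $0\preceq\nabla^2W\preceq KI$. The lower bound is Prékopa's theorem. The upper bound follows from $\nabla^2W=\mathbb E[H_{SS}\mid x_S]-\operatorname{Cov}(\nabla_SV\mid x_S)$.

### 3.1. Locality of the precision difference

This subsection does not use the pairwise assumption. We begin with two consequences of (1) and (2).

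**Lemma 1.** *For $P\in\mathcal M(K)$ and all $x,x',v\in\mathbb R^p$,*

$$\Big\|\sum_rv_r\,\partial_rH(x)\Big\|_4\le K|v|_4,\qquad|\{H(x)-H(x')\}v|\le C\,|x-x'|^{1/2}|v|_4.$$

*Proof.* The matrix $\bar\Lambda_{lm}=\sum_r\Lambda_{lmr}$ has row sums at most $K$, so the entries of $\bar\Lambda^3$ are at most $K^3$. The fourth power of the first norm is at most

$$\sum\Lambda_{l_1l_2r_1}\Lambda_{l_2l_3r_2}\Lambda_{l_3l_4r_3}\Lambda_{l_4l_1r_4}|v_{r_1}v_{r_2}v_{r_3}v_{r_4}|.$$

By the arithmetic–geometric mean inequality and cyclic symmetry, this is at most

$$\sum_rv_r^4\sum_{l,m}\Lambda_{lmr}(\bar\Lambda^3)_{ml}\le K^4|v|_4^4.$$

For the second bound, put $G=H(x)-H(x')$ and $y=x-x'$. Then $\|G\|\le K$ and $|G_{lm}|\le\sum_r\Lambda_{lmr}|y_r|$. The weights $\lambda_m=\sum_{l,r}\Lambda_{lmr}y_r^2$ have sum at most $K|y|^2$. Let $S=\{m:\lambda_m>1\}$, so that $|S|\le K|y|^2$. Then

$$|Gv_S|\le K|S|^{1/4}|v|_4\le C|y|^{1/2}|v|_4.$$

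On the complement, Cauchy–Schwarz gives

$$|Gv_{S^c}|^2\le K\sum_{m\notin S}\lambda_mv_m^2\le K\Big(\sum_{m\notin S}\lambda_m^2\Big)^{1/2}|v|_4^2\le C|y|\,|v|_4^2.\qquad\square$$

Next we expand $\Theta$ in a series. Consider the Langevin diffusion

$$d\xi_s=-\nabla V(\xi_s)\,ds+\sqrt2\,d\mathsf W_s,$$

which preserves $P$. Let $Q$ be the Markov operator that runs it for an independent exponential time of rate $K$. Put

$$N(x)=I-H(x)/K,\qquad\theta=1-K^{-2},$$

so that $0\preceq N\preceq\theta I$. For $u\in\mathbb R^p$, define vector fields $F_j$ and matrices $B_j$ recursively by

$$F_0\equiv u,\qquad B_ju=\mathbb E_P[NF_{j-1}],\qquad F_j=Q(NF_{j-1})-B_ju.\tag{7}$$

Thus $F_j$ has mean zero for $j\ge1$.

**Lemma 2.** *We have $\|B_j\|\le\theta^j$ and*

$$\Theta=K\Big(I-\sum_{j\ge1}B_j\Big).\tag{8}$$

*Moreover, $\alpha_j:=(\mathbb E|F_j|_4^4)^{1/4}\le(1+\sqrt{5K})^j|u|_4$.*

*Proof.* Both $Q$ and centring are contractions of $L^2(P)$. Hence $\mathbb E|F_j|^2\le\theta^{2j}|u|^2$, and $\|B_j\|\le\theta^j$.

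Let $\Phi_s$ be the Jacobian of $\xi_s$ with respect to $\xi_0$. It solves $\dot\Phi_s=-H(\xi_s)\Phi_s$, so $\|\Phi_s\|\le e^{-s/K}$. With $\xi_0\sim P$, the semigroup formula for covariances [1, 9] gives

$$\Sigma=\int_0^\infty\mathbb E\,\Phi_s\,ds.$$

Since $-H=-KI+KN$, iteration of the equation for $\Phi$ yields

$$\Phi_s=e^{-Ks}\sum_{j\ge0}K^j\int_{0<s_1<\dots<s_j<s}N(\xi_{s_j})\cdots N(\xi_{s_1})\,ds_1\cdots ds_j.$$

Integrate over $s$ and transpose. We obtain

$$K\Sigma=\sum_{j\ge0}R_j,\qquad R_0=I,\qquad R_j=\mathbb E[N(Z_1)\cdots N(Z_j)],$$

where $(Z_j)$ is the stationary Markov chain with kernel $Q$. Equivalently, $R_ju=\mathbb E[(QN)^ju]$. From (7) and induction,

$$(QN)^ju=F_j+\sum_{i=1}^j(QN)^{j-i}(B_iu).$$

Taking expectations gives $R_j=\sum_{i=1}^jR_{j-i}B_i$ for $j\ge1$. All series converge absolutely. Summing over $j$ gives $K\Sigma=I+K\Sigma\sum_iB_i$, which is (8).

For the last claim, each $F_j$ is bounded and $C^1$ with bounded Jacobian. Put $\beta_j=(\mathbb E\|\nabla F_j\|_4^4)^{1/4}$, so that $\beta_0=0$. For a vector field $F$ we have

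$$\nabla(NF)=N\nabla F-K^{-1}\sum_rF^{(r)}\partial_rH,\qquad\nabla(QF)(x)=\mathbb E[\nabla F(\xi_\sigma)\Phi_\sigma\mid\xi_0=x],$$

where $F^{(r)}$ is the $r$th component and $\sigma$ is the exponential time. Lemma 1, Jensen's inequality and stationarity give

$$\beta_j\le\beta_{j-1}+\alpha_{j-1}.\tag{9}$$

If $f$ has mean zero, applying (F1) to $f$ and $f^2$ gives

$$\mathbb Ef^4\le4K(\mathbb Ef^4)^{1/2}(\mathbb E|\nabla f|^4)^{1/2}+K^2\mathbb E|\nabla f|^4.$$

Hence $\mathbb Ef^4\le25K^2\mathbb E|\nabla f|^4$. We apply this to each component of $F_j$. The rows $G_l$ of any matrix satisfy $\sum_l|G_l|^4=\sum_l(GG^{\rm T})_{ll}^2\le\|G\|_4^4$. Therefore $\alpha_j\le\sqrt{5K}\,\beta_j$ for $j\ge1$. Together with (9) and $\alpha_0=|u|_4$, this proves the claim. $\square$

We say that $P,P'\in\mathcal M(K)$ differ by a *change of size at most $\kappa$*, where $\kappa\ge1$, if $V'-V$ depends only on $x_A$ and

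$$|A|+|\mu_A-\mu'_A|^2\le\kappa.$$

**Theorem 1.** *There are constants $C$ and $\gamma\in(0,1)$, depending only on $K$, with the following property. If $P,P'\in\mathcal M(K)$ differ by a change of size at most $\kappa$, then for all $u\in\mathbb R^p$,*

$$|(\Theta'-\Theta)u|\le C\,|u|^{1-\gamma}\big(\kappa^{1/4}|u|_4\big)^\gamma.\tag{10}$$

*Proof.* Put $U=V'-V$. The potentials $W,W'$ of the two marginals on $A$ satisfy $\nabla W'-\nabla W=\nabla_AU$. By (F3) and $\mathbb E\nabla W=0$,

$$|\nabla W(y)|\le K\big(|y-\mu_A|+\sqrt{K|A|}\big)\qquad(y\in\mathbb R^A),$$

and the analogous bound holds for $W'$. Consequently $\mathbb E_P|\nabla U|^2\le C\kappa$.

Start the two Langevin diffusions from any coupling of $P$ and $P'$, and drive them by the same Brownian motion. Strong convexity of $V'$ gives

$$\frac d{ds}|\xi_s-\xi'_s|^2\le-K^{-1}|\xi_s-\xi'_s|^2+K|\nabla U(\xi_s)|^2.$$

Let $\mathcal C$ be the set of couplings $(Z,Z')$ of $P$ and $P'$ with

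$$\mathbb E|Z-Z'|^2\le K^2\,\mathbb E_P|\nabla U|^2+1.$$

The right side is at most $C\kappa$. The differential inequality shows that the joint dynamics preserves $\mathcal C$. It also shows that $\mathcal C$ is nonempty, since any coupling enters it after a long enough time.

Let primes denote the objects (7) for $P'$, with the same $u$. Define

$$f_j=\sup_{\mathcal C}\|F_j(Z)-F'_j(Z')\|_{L^2},\qquad g_j=\sup_{\mathcal C}\|(NF_{j-1})(Z)-(N'F'_{j-1})(Z')\|_{L^2}.$$

Clearly $f_0=0$ and $|(B_j-B'_j)u|\le g_j$.

We also have $f_j\le g_j$. To see this, run the joint dynamics from $(Z,Z')$ for one common exponential time, obtaining $(Z_1,Z_1')\in\mathcal C$. Then $F_j(Z)-F_j'(Z')$ is the centred conditional expectation, given $(Z,Z')$, of

$$(NF_{j-1})(Z_1)-(N'F'_{j-1})(Z'_1).$$

To bound $g_j$, write

$$K\{N(Z)-N'(Z')\}=\nabla^2U(Z')+H(Z')-H(Z).$$

The matrix $\nabla^2U$ is supported on $A\times A$ and has norm at most $K$. Lemma 1 therefore gives, for every $v$,

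$$|\{N(Z)-N'(Z')\}v|\le C\big(|A|^{1/4}+|Z-Z'|^{1/2}\big)|v|_4.$$

Take $v=F_{j-1}(Z)$ and apply Cauchy–Schwarz. Since $\|N'\|\le1$, we get

$$g_j\le f_{j-1}+C\kappa^{1/4}\alpha_{j-1}.$$

By Lemma 2 there is now a constant $C_2>1$ such that

$$|(B_j-B_j')u|\le\min\big\{2\theta^j|u|,\ C_2^j\kappa^{1/4}|u|_4\big\}.$$

Choose $\gamma\in(0,1)$ with $\theta^{1-\gamma}C_2^\gamma<1$. Bound the minimum by the geometric mean with weights $1-\gamma$ and $\gamma$, and sum over $j$ in (8). $\square$

For Gaussian distributions, $\Theta'-\Theta$ is supported on $A\times A$, and (10) holds with $\gamma=1$. In general the difference can have full support. Theorem 1 says that it is still small on unit vectors whose entries are much smaller than $\kappa^{-1/2}$, whatever the dimension.

### 3.2. Consistency and sample size

**Theorem 2.** *For every $K\ge2$ there is a constant $C$ such that the following holds for all $p\ge2$, $1\le k\le p$ and $0<\varepsilon\le1/2$. Let $(P_X,P_Y)\in\mathcal P(K,k)$ have at most $d$ nonlinear edges at each node. If*

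$$n\ \ge\ \varepsilon^{-C\min\{d+1,\,1/\varepsilon\}}\;k\log p,\tag{11}$$

*then, with probability at least $1-1/p$, Algorithm 1 with the parameters (5) satisfies*

$$\max_{i<j}\ \sup_{t\in[-K,K]^2}|\hat\Delta_{ij}(t)-\Delta_{ij}(t)|\le\varepsilon.$$

Two cases are worth stating separately. With bilinear interactions and unknown node potentials, $n\ge\varepsilon^{-C}k\log p$ suffices. With no restriction on the number of nonlinear edges, $n\ge\varepsilon^{-C/\varepsilon}k\log p$ suffices. The proof is given in the Appendix.

The theorem also gives graph recovery. For $0<\tau\le1$, take $\varepsilon=\tau/3$ and select the pairs with $\sup_t|\hat\Delta_{ij}(t)|>\tau/2$. On the event of Theorem 2, no unchanged pair is selected, and every pair with $\sup_{t\in[-K,K]^2}|\Delta_{ij}(t)|\ge\tau$ is selected. Recovery is exact if all changed edges have this strength.

### 3.3. Lower bounds

The first bound shows that the dependence on $k$ and $p$ in Theorem 2 is optimal. It adapts the construction of Ren et al. [17] for a single precision matrix.

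**Theorem 3.** *Let $K\ge2$, $0<\varepsilon\le1/24$ and $3\le k\le p^{1/3}$, with $p$ larger than an absolute constant. Suppose $n\le k\log p/(216\varepsilon)$. Then every estimator of $\Delta_{12}$ has error greater than $\varepsilon$, with probability at least $1/3$, for some Gaussian pair in $\mathcal P(K,k)$.*

For fixed $K$ and $\varepsilon$ in this range, the minimax sample size over $\mathcal P(K,k)$ is thus of order $k\log p$. The second bound shows that (C2) cannot be removed.

**Theorem 4.** *There are absolute constants $K_0,\tau_0,c>0$ such that, for all $3\le k\le p$, there are two pairs of distributions with the following properties.*

1. *Both satisfy (C1) with $K=K_0$ and (C3), and in both $U$ is a sum of functions of at most two variables.*
2. *The first has $\Delta\equiv0$, and the second has $\Delta_{12}(0,0)=\tau_0$.*
3. *If $n\le ce^{k/18}$, every test between them errs with probability at least $1/3$ under one of them.*

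In Theorem 4 the density ratio follows a correctly specified, sparse pairwise model. Assumptions on the form of the ratio alone therefore cannot give a sample size polynomial in $k$.

## 4. Discussion

Within the class $\mathcal P(K,k)$, a dense nonparametric network can be treated as a nuisance at the Gaussian cost of $k\log p$ observations for fixed accuracy. The pairwise structure replaces the overlap between the two samples on which density ratio methods depend.

The result has several limits. We have not shown that the dependence on $\varepsilon$ in (11) is optimal, and its exponent depends on $K$. The proof of Theorem 3 uses many weak changed edges, so it does not give a lower bound when every changed edge is strong. The tuning uses $K$ and an upper bound on $k$. Discrete and multimodal distributions are not covered. Finally, the constants are large and we report no numerical experiments.

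## Appendix

### A.1. Localization and the sandwich estimate

The proof of Theorem 2 has three steps.

1. Localization turns the interaction $\partial_i\partial_jV$ into an entry of a precision matrix (Lemma 3).
2. Theorem 1 shows that (4) estimates the change in that entry (Lemma 4).
3. The stability rule finds an adequate set $T$.

**Lemma 3.** *Let $P\in\mathcal M(K)$ have mean in $[-K,K]^p$. Localize at $t\in[-K,K]^T$ with width $h\le1$. Let $\omega=\mathbb Ew(x)$, and let tildes refer to the law (3).*

*(i) We have $\omega\ge(c_0h)^{|T|}$, where $c_0\in(0,1]$ depends only on $K$.*

*(ii) We have $\tilde P\in\mathcal M(K+1)$, $\ \tilde{\mathbb E}|z_T|^2\le2\log(1/\omega)$ and $|\tilde\mu_{T^c}-\mu_{T^c}|^2\le K/\omega$.*

*(iii) If $P$ is pairwise and $i\ne j$ belong to $T$, then*

$$\big|h^{-2}\tilde\Theta_{ij}-\partial_i\partial_jV(t_i,t_j)\big|\le C\Big(h\sqrt{\log(e/\omega)}+\max_{l\in\{i,j\}}\sum_{m\notin T}\Lambda_{lmm}^2\Big).$$

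*Proof.* (i) Let $e^{-W}$ be the density of $x_T$, and put $r=|T|$. By (F3), for all $y,y'\in\mathbb R^T$,

$$W(y)\le W(y')+\nabla W(y')\cdot(y-y')+\tfrac K2|y-y'|^2.$$

Average over $y'\sim e^{-W}$. The first term becomes the entropy, which is at most $\frac r2\log(2\pi eK)$ because the covariance is at most $KI$. The second term becomes $-r$. Hence

$$W(y)\le Cr+\tfrac K2|y-\mu_T|^2.$$

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^T$. Since $|t-\mu_T|^2\le4K^2r$, Jensen's inequality gives

$$\omega=(2\pi h^2)^{r/2}\,\mathbb Ee^{-W(t+h\zeta)}\ge h^re^{-Cr}.$$

(ii) Put $h_l=h$ for $l\in T$ and $h_l=1$ otherwise. Then

$$\tilde H_{lm}=h_lh_mH_{lm}+\mathbf 1\{l=m\in T\},\qquad\tilde\Lambda_{lmr}=h_lh_mh_r\Lambda_{lmr}.$$

This gives $\tilde P\in\mathcal M(K+1)$. In the original coordinates, the retained law has density $w/\omega$ with respect to $P$. Its relative entropy $\tilde{\mathbb E}\log(w/\omega)$ is nonnegative, which is the bound on $z_T$. Since $w\le1$, we also have $\tilde{\mathbb E}\{v\cdot(x-\mu)\}^2\le K/\omega$ for every unit vector $v$. This gives the bound on the mean.

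(iii) Apply (F2) to $\tilde P$. The residual $\tilde\rho_l$ has the smallest variance among all differences between $\partial_l\tilde V$ and a linear function. Compare it with $\partial_l\tilde V-\sum_m(\tilde{\mathbb E}\tilde H_{lm})z_m$ and use (F1) twice:

$$\operatorname{Var}\tilde\rho_l\le(K+1)\sum_m\operatorname{Var}\tilde H_{lm}\le(K+1)^2\sum_{m,r}\tilde\Lambda_{lmr}^2.$$

Let $l\in T$. The terms with $m\in T$ or $r\in T$ sum to at most $K^2h^4$. Among the other terms, the pairwise assumption leaves only those with $m=r$. Thus

$$\operatorname{Var}\tilde\rho_l\le Ch^2\Big(h^2+\sum_{m\notin T}\Lambda_{lmm}^2\Big).$$

By (6),

$$\tilde\Theta_{ij}=h^2\,\tilde{\mathbb E}\,\partial_i\partial_jV(x_i,x_j)-\operatorname{Cov}(\tilde\rho_i,\tilde\rho_j).$$

Cauchy–Schwarz bounds the covariance. Finally, (2) gives

$$|\partial_i\partial_jV(x_i,x_j)-\partial_i\partial_jV(t_i,t_j)|\le Kh|z_T|,$$

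and (ii) bounds the expectation of the right side. $\square$

**Lemma 4.** *Let $P,P'\in\mathcal M(L)$ differ by a change of size at most $\kappa$. Let $0<\eta\le1/(2L)$ and $\delta=\eta/\sqrt\kappa$. Compute (4) from at least $\nu$ observations of each distribution. Then*

$$|\hat E_{ij}-(\Theta'-\Theta)_{ij}|\le C\eta^{\gamma/2}$$

*except with probability at most $C\exp(C\kappa\eta^{-2}\log p-c\nu\eta^2)$. Here $C,c,\gamma$ depend only on $L$.*

*Proof.* Consider the event that

$$|v^{\rm T}(\hat\Sigma-\Sigma)v'|\le\eta|v||v'|\quad\text{for all $M$-sparse }v,v',\tag{12}$$

and that the same holds for $\hat\Sigma'-\Sigma'$. By (F1), linear forms are sub-Gaussian. On a fixed set of at most $2M$ coordinates, Bernstein's inequality and a net argument [18, Chapter 4] bound the failure probability by $Ce^{CM-c\nu\eta^2}$. This includes the effect of centring by the sample mean. Since $M\le C\kappa\eta^{-2}$, a union bound over the sets gives the stated probability. We work on this event.

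We have $\hat\Sigma_{ll}\le2L$, so each update decreases $q$ by more than $\delta^2/(4L)$. Every $M$-sparse $a$ satisfies

$$q(a)\ge|a|^2/(4L)-|a|\ge-L.$$

The descent therefore stops before making $M$ updates. Its output is $M$-sparse and satisfies $|\hat\Sigma a-e_i|_\infty\le\delta$. Since $q(a)\le0$, it also satisfies $|a|\le4L$.

Put $r=\Sigma a-e_i$ and $y=(\Sigma-\hat\Sigma)a$. Then $|r|\le C$. Let $S$ index the $\min(M,p)$ largest entries of $y$ in absolute value. By (12),

$$|y_S|\le4L\eta,\qquad|y_{S^c}|_\infty\le4L\eta/\sqrt M\le\delta.$$

Thus $r=y_S+u$, where $u=(\hat\Sigma a-e_i)+y_{S^c}$ satisfies $|u|_\infty\le2\delta$ and $|u|\le C$. It follows that

$$\kappa^{1/4}|u|_4\le\kappa^{1/4}|u|_\infty^{1/2}|u|^{1/2}\le C\eta^{1/2}.$$

Write $E=\Theta'-\Theta$, so that $\|E\|\le L$. Theorem 1 gives $|Er|\le C\eta^{\gamma/2}$. The same argument applies to $r'=\Sigma'b-e_j$.

Since $\Sigma-\Sigma'=\Sigma E\Sigma'$, we obtain

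$$a^{\rm T}(\Sigma-\Sigma')b=(e_i+r)^{\rm T}E(e_j+r')=E_{ij}+O(\eta^{\gamma/2}).$$

By (12), replacing $\Sigma,\Sigma'$ on the left by their estimates changes the value by at most $32L^2\eta$. $\square$

### A.2. Proof of Theorem 2

The constant $C_0$ is chosen last. We take it large enough that $\varepsilon_0\le1/4$ and $\eta\le1/(2K+2)$.

For each node $l$ there is a set $S_l$ with $|S_l|\le d_0$ such that both networks satisfy

$$\sum_{m\notin S_l\cup\{l\}}\Lambda_{lmm}^2\le\varepsilon_0.\tag{13}$$

If $d_0=d$, take the nonlinear neighbours of $l$; the sum is then zero. Otherwise take all $m\ne l$ for which $\Lambda_{lmm}>\varepsilon_0/K$ in at least one network. By (2) there are at most $2K^2/\varepsilon_0$ such nodes, and (13) holds.

Fix $i<j$, a grid point, and a set $T$ used in Step 1. By Lemma 3(i), both retention probabilities are at least $\omega_0$. By Chernoff's bound, both samples retain at least $n\omega_0/2$ observations, except with probability $2e^{-n\omega_0/8}$. Given the retention indicators, the retained observations are i.i.d. from the localized laws.

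The two groups use the same window, so $\tilde V_Y-\tilde V_X$ depends only on $z_A$. By (C1) and Lemma 3(ii),

$$|A|+|\tilde\mu_{X,A}-\tilde\mu_{Y,A}|^2\le k+3(4K^2k+2K/\omega_0)+8\log(1/\omega_0)\le C_1k/\omega_0=\kappa.$$

This fixes $C_1$. Lemma 4, with $L=K+1$, now gives

$$|D(T)-h^{-2}(\tilde\Theta_Y-\tilde\Theta_X)_{ij}|\le Ch^{-2}\eta^{\gamma/2}=C\varepsilon_0.\tag{14}$$

There are at most $C\varepsilon_0^{-2}p^{4d_0+2}$ choices of pair, grid point and set. The probability that (14) fails for any of them is at most

$$C\varepsilon_0^{-2}p^{4d_0+2}\exp\big(Ck\,\omega_0^{-1}\eta^{-2}\log p-c\,n\omega_0\eta^2\big).$$

By (5), both $\omega_0^{-1}$ and $\eta^{-1}$ are at most $\varepsilon^{-C(d_0+1)}$. Also $d_0+1\le C\min\{d+1,1/\varepsilon\}$. The probability is therefore at most $1/p$ under (11), once the constant in (11) is large enough. We assume from now on that (14) always holds.

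Let $T^*=\{i,j\}\cup S_i\cup S_j$, which belongs to $\mathcal T$. Since $d_0\le2K^2/\varepsilon_0$,

$$h\sqrt{\log(e/\omega_0)}\le C\varepsilon_0^2\sqrt{\varepsilon_0^{-1}\log(1/\varepsilon_0)}\le C\varepsilon_0.$$

Combine this with Lemma 3(iii), (13) and (14). For every $T\supseteq T^*$ used in Step 1, we obtain

$$|D(T)-\Delta_{ij}(t_i,t_j)|\le C_3\varepsilon_0,$$

where $C_3$ does not depend on $C_0$. Hence $\operatorname{osc}(\hat T)\le\operatorname{osc}(T^*)\le2C_3\varepsilon_0$, and

$$|D(\hat T)-\Delta_{ij}(t_i,t_j)|\le\operatorname{osc}(\hat T)+|D(\hat T\cup T^*)-\Delta_{ij}(t_i,t_j)|\le3C_3\varepsilon_0.$$

By (2), $\Delta_{ij}$ is $2K$-Lipschitz in the maximum norm. Passing from the grid to the whole square adds at most $2K\varepsilon_0$. Taking $C_0\ge3C_3+2K$ completes the proof. $\square$

### A.3. Proofs of the lower bounds

*Proof of Theorem 3.* Let $P_X=\mathcal N(0,I)$ throughout. Under the null, $P_Y=P_X$, so $\Delta_{12}=0$.

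For the alternative, put $m=k-2$ and fix $m$ disjoint blocks in $\{3,\dots,p\}$, each of size $b=\lfloor(p-2)/m\rfloor$. Form a random set $S$ by choosing one element uniformly from each block. Let

$$P_Y=\mathcal N(0,\Sigma_v),\qquad\Sigma_v=I+uv^{\rm T}+vu^{\rm T},\qquad u=\frac{e_1+e_2}{\sqrt2},\qquad v=\sqrt{6\varepsilon/m}\;\mathbf 1_S.$$

Since $|v|^2=6\varepsilon\le1/4$, the spectrum of $\Sigma_v$ lies in $[1/2,3/2]$. The density ratio depends on $k$ coordinates, so the pair belongs to $\mathcal P(K,k)$. Inverting on the span of $u$ and $v$ gives

$$\Delta_{12}=\frac{|v|^2}{2(1-|v|^2)}\ge3\varepsilon.$$

Let $\ell_v$ be the likelihood ratio of the $Y$ sample against the null. A Gaussian integral gives

$$\mathbb E_0\,\ell_v\ell_{v'}=\det\{I-(\Sigma_v-I)(\Sigma_{v'}-I)\}^{-n/2}=(1-v\cdot v')^{-n}\le e^{12n\varepsilon|S\cap S'|/m}.$$

For independent $S$ and $S'$, the overlap is binomial with parameters $m$ and $1/b$. The $\chi^2$ divergence of the mixture from the null therefore satisfies

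$$1+\chi^2\le\exp\big\{(m/b)\,e^{12n\varepsilon/m}\big\}.$$

Our assumptions give $m/b=O(p^{-1/3})$. Since $m\ge k/3$, they also give $12n\varepsilon/m\le\frac16\log p$. Thus $\chi^2=O(p^{-1/6})$, and the total variation distance is at most $1/3$ for large $p$. An estimator with error at most $\varepsilon$ distinguishes the null from every alternative, and the claim follows. $\square$

*Proof of Theorem 4.* Put $S=\{3,\dots,k\}$, $m=k-2$ and $\bar x=m^{-1}\sum_{l\in S}x_l$. Let $g(x)=\sin x_1\sin x_2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Define the two pairs by

$$V_X^0=\tfrac12|x|^2+\tau_0\chi(\bar x)g(x),\qquad V_Y^0=V_X^0-\sum_{l\in S}x_l,$$

$$V_X^1=\tfrac12|x|^2,\qquad V_Y^1=V_X^1-\sum_{l\in S}x_l+\tau_0g(x).$$

In both pairs, $U$ depends on at most $k$ coordinates and has the required form. Property 2 is immediate.

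We check (C1). Put $\lambda_1=\lambda_2=1$, $\lambda_l=1/m$ for $l\in S$, and $\lambda_l=0$ otherwise, so that $\sum_l\lambda_l=3$. Each second or third partial derivative of $\chi(\bar x)g(x)$, or of $g$, is bounded by an absolute constant times the product of the corresponding $\lambda_l$. Hence (1) and (2) hold for a small absolute $\tau_0$. All four densities are within a constant factor of $\mathcal N(0,I)$ or $\mathcal N(\mathbf 1_S,I)$. Their means are therefore bounded coordinatewise by an absolute constant.

The difference $V_X^0-V_X^1$ is bounded by $\tau_0$ and vanishes unless $\bar x>1/3$. Under $P_X^1$ we have $\bar x\sim\mathcal N(0,1/m)$, so this event has probability at most $e^{-m/18}$.

Likewise, $V_Y^0-V_Y^1$ is bounded by $\tau_0$ and vanishes unless $\bar x<2/3$. Under $P_Y^1$ we have $\bar x\sim\mathcal N(1,1/m)$, so this event also has probability at most $e^{-m/18}$.

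The total variation distance between the two experiments is thus $O(ne^{-k/18})$. It is at most $1/3$ when $n\le ce^{k/18}$, which proves Property 3. $\square$
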